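# THE OPTIMAL ANGULAR BREAKDOWN POINT OF LINEAR CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

The angular breakdown point of a linear classifier is the smallest fraction of outliers that can turn its coefficient vector at least 90 degrees away from the truth. It was introduced to compare loss functions, but its largest attainable value has been unknown. We determine this value for rotationally symmetric models with an unknown monotone link. If the true direction has classification error $R$, the asymptotic minimax angular breakdown point is $(1-2R)/3$ in every dimension $p\ge2$. One classifier approaches it without knowing $R$ or the link, from a sample of size linear in $p$, and it can be made to agree with any consistent estimator on clean data. The same value can be approached in polynomial time. In contrast, the best value for a large margin classifier with a monotone loss and a radial penalty is $(1-2R)/4$. The main tool is a dimension-free inequality of Jung type for spherical caps.

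*MSC2020 subject classifications.* Primary 62H30, 62G35; secondary 52A55, 68Q32.

*Key words and phrases.* Breakdown point, classification, Jung's theorem, loss function, robustness.

## 1. Introduction

The breakdown point [Hampel (1971), Donoho and Huber (1983)] guides the design of robust methods because its best value is known. In regression, no equivariant estimator asymptotically exceeds $1/2$, and least median of squares attains this bound [Rousseeuw (1984), Davies and Gather (2005)].

For classification, Zhao, Yu and Liu (2018) observed that outliers do their damage by rotating the coefficient vector, and they declared breakdown when it becomes orthogonal or obtuse to the true one. They proved that one outlier breaks a large margin classifier with an unbounded loss, and they gave a positive lower bound for bounded losses. They closed by proposing to design losses with a high angular breakdown point. This raises two questions. How high can the angular breakdown point of any classifier be? Can a well-chosen loss get there?

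Earlier work does not answer these questions. Kanamori, Fujiwara and Takeda (2014) studied the breakdown of a robust support vector machine, and Werner (2021) developed a related criterion for ranking. He and Simpson (1992) and Davies and Gather (2006) treated directional data under other notions of breakdown.

The closest results concern learning with nasty noise, where a fraction $\epsilon$ of a separable sample is replaced. Minimizing the training error gives classification error about $2\epsilon$ [Bshouty, Eiron and Kushilevitz (2002)]. For a spherical design, this prevents angular breakdown when $\epsilon<1/4$. For a Gaussian design, error $O(\epsilon)$ is attainable in polynomial time [Diakonikolas, Kane and Stewart (2018)]. Recently, Blanc (2026) obtained the optimal error $\epsilon$ for a known design, and Klivans et al. (2026) did so efficiently. Their predictors beat guessing for all $\epsilon<1/2$, but they are not linear and do not estimate a direction.

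We show that the threshold for a direction is $1/3$. With noisy labels it is $c/3$, where $c=1-2R$ and $R$ is the error of the true direction. No classifier exceeds this value uniformly over the model, and one classifier attains it for all monotone links at once. Large margin classifiers stop at $c/4$, which the sigmoid loss already achieves. The number $1/3$ is also the breakdown point of the Tukey median under symmetry [Donoho and Gasko (1992)]. There it limits one estimator, whereas here it limits all of them.

Section 2 gives an example and the definitions. Section 3 contains the upper bound, the analysis of loss functions and the optimal classifier. Section 4 treats computation, and Section 5 discusses what remains open. All proofs are in the Appendix.

## 2. Motivation and definition of the optimal angular breakdown point

Let $\mathbb Z_n$ consist of $n$ i.i.d. copies of $(X,Y)\in\mathbb R^p\times\{-1,1\}$, where $p\ge2$. Write $\mathbb S$ for the unit sphere, $\sigma$ for its uniform probability measure and $\|\cdot\|_1$ for the norm of $L^1(\sigma)$. The intercept does not enter the breakdown criterion, so we identify a classifier with a Borel map $\hat\beta$ from samples to $\mathbb R^p$.

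### 2.1. Motivation

Upper bounds on breakdown points usually come from a contaminated distribution lying halfway between two models. Here three models are needed.

*Toy example.* Let $X$ be uniform on the unit circle, and let $w_1,w_2,w_3$ be unit vectors 120 degrees apart. Label $X$ by the majority of the three signs $\operatorname{sign}(w_i^TX)$. This label alternates over six equal arcs, and each of the three linear rules disagrees with it on two of them. The data may therefore have come from any $w_i$, with one third of the labels changed. Since $w_1+w_2+w_3=0$, every estimate breaks down for some $i$.

In high dimension the adversary appears to have much more room. The vertices of a regular simplex surround the origin although their mutual angles barely exceed 90 degrees. Comparing models in pairs then guarantees nothing beyond $1/4$. Our main task is to show that no configuration improves on the triangle.

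### 2.2. Definition

DEFINITION 1 [Zhao, Yu and Liu (2018)]. For a true direction $w\in\mathbb S$, the angular breakdown point of $\hat\beta$ is
$$
\varepsilon(\hat\beta,w,\mathbb Z_n)=\min\{m/n:\hat\beta(\tilde{\mathbb Z}_n)^Tw\le0\text{ for some }\tilde{\mathbb Z}_n\},
$$
where $\tilde{\mathbb Z}_n$ is obtained by replacing at most $m$ observations arbitrarily, and $\min\emptyset=1$. The sample angular breakdown point has $\hat\beta(\mathbb Z_n)$ in place of $w$.

Put $V=YX/\|X\|$, with a fixed value in $\mathbb S$ if $X=0$. We use two assumptions on the clean data.

(A1) $V$ has density $q(w^Tv)$ with respect to $\sigma$, where $q$ is nondecreasing, and $c:=1-2P(Yw^TX<0)>0$.

(A2) $q\le L$ for a constant $L\ge2$.

Both hold, with $L=2$, when $X\ne0$ is spherically symmetric and $P(Y=1\mid X)=F(w^TX)$ for a nondecreasing $F$ such that $F(w^TX)$ is nondegenerate. Indeed,
$$q(s)=1+E\{F(s\|X\|)-F(-s\|X\|)\}.$$
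This covers separable, logistic and probit models, with no moment conditions.

Assumption (A1) also holds when $X\mid Y\sim N(Y\mu w,I_p)$ with $\mu>0$, the model of the linear simulations in Zhao, Yu and Liu (2018). When the Bayes boundary is $w^Tx=0$, the Bayes error is $(1-c)/2$.

DEFINITION 2. For $0<c_0\le1$, the optimal angular breakdown point is
$$
\varepsilon^*_{n,p}(c_0)=\sup_{\hat\beta}\ \inf\ E\,\varepsilon(\hat\beta,w,\mathbb Z_n),
$$
where the infimum is over all distributions satisfying (A1) and (A2) with $c\ge c_0$.

The infimum includes all $w$, so no equivariance is needed to exclude constant estimators. The least favorable case will be the *label noise model* $P_{w,c}$. In it, $X\sim N(0,I_p)$, and $Y$ equals $\operatorname{sign}(w^TX)$ with probability $c$ and is an independent fair sign otherwise.

## 3. Optimal angular breakdown point in linear classification

### 3.1. Effect of outliers on an arbitrary classifier

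The toy example gives a finite-sample bound.

THEOREM 1. *Let $\hat\beta$ be any classifier and $0<c\le1$.*

(i) *For some $w$, we have $E\,\varepsilon(\hat\beta,w,\mathbb Z_n)\le c/3+2/\sqrt n$ under $P_{w,c}$.*

(ii) *Let $p\ge3$ and $0<a<1/3$. For some $w$, the expected fraction of replacements needed under $P_{w,c}$ to force*
$$
\hat\beta^Tw\le\|\hat\beta\|\{1-\tfrac43\sin^2(\pi a)\}^{1/2}\tag{3.1}
$$
*is at most $ac+2/\sqrt n$.*

The classifier in Theorem 1 may know $c$, the link and the distribution of $X$.

### 3.2. Large margin classifiers

Consider the minimizers of
$$
\frac1n\sum_{i=1}^n\ell\bigl(y_i(b+\beta^Tx_i)\bigr)+\lambda J(\beta)\tag{3.2}
$$
under the following assumption. A sample on which no minimizer exists counts as a breakdown.

(A3) The loss $\ell$ is continuous and nonincreasing, with $\ell(\infty)=0<\ell(0)$ and $C_l:=\ell(-\infty)\le\infty$. Also $\lambda>0$, and $J$ is a continuous nonnegative function of $\|\beta\|$ that tends to infinity.

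THEOREM 2. *Let the data follow $P_{w,c}$.*

(i) *There is an absolute constant $C$ such that, with probability at least $1-\gamma$, all classifiers (3.2) satisfying (A3) have*
$$
\varepsilon(\hat\beta,w,\mathbb Z_n)\le \frac c4+C\sqrt{\frac{p+\log(1/\gamma)}n}.
$$

(ii) *If $\ell(u)=(1+e^u)^{-1}$, $J(\beta)=\|\beta\|^2$, $\lambda\to0$ and $n/p\to\infty$, then $\varepsilon(\hat\beta,w,\mathbb Z_n)\to c/4$ in probability.*

Thus no loss satisfying (A3) improves on the sigmoid in this model. For comparison, Proposition 2 of Zhao, Yu and Liu (2018) gives the asymptotic lower bound $c/8$ in the setting of (ii).

### 3.3. A classifier attaining the upper bound

A *profile with axis* $u\in\mathbb S$ is an integrable function on $\mathbb S$ that is an odd nondecreasing function of $u^Tv$. Under (A1), the odd part of the density,
$$
h(v)=\{q(w^Tv)-q(-w^Tv)\}/2,\tag{3.3}
$$
is a profile with axis $w$ and $\|h\|_1=c$. For $0<a\le1/3$, define
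$$
\rho(a)=\{1-2(1-a)\sin^2(\pi a)\}^{1/2}.
$$
This function decreases strictly from $1$ to $\rho(1/3)=0$.

PROPOSITION 1. *Let $h_1,\dots,h_k$ be profiles with axes $u_1,\dots,u_k$, and let $0<a\le1/3$. Suppose that the convex hull of the axes contains a point of norm at most $\rho(a)$. Then there is a probability vector $\nu$ such that*
$$
\int\min_{s\in\mathbb R}\sum_i\nu_i|h_i(v)-s|\,d\sigma(v)\ \ge\ 2a\sum_i\nu_i\|h_i\|_1 .
$$

In particular, if one function $f$ satisfies $\|f-h_i\|_1<\frac23\|h_i\|_1$ for every $i$, then all the axes lie in an open hemisphere. The toy example shows that $2/3$ is sharp. The profiles may have different shapes and norms, and this is what permits adaptation to $q$ and $c$.

The proof uses the weights from the classical proof of Jung's (1901) theorem. It also uses the link between quadratic discrepancy and geodesic distance [Bilyk, Dai and Matzke (2018)] and a comparison of $\theta$ with $1-\cos\theta$, as in Goemans and Williamson (1995). The sharp constant comes from first excluding large angles and then applying a bound for two caps of unequal sizes.

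Proposition 1 suggests collecting all directions compatible with the data and reporting the center of the smallest cap that contains them. We measure compatibility by a weak distance, following the minimum distance approach of Yatracos (1985) and Donoho and Liu (1988). Blanc (2026) uses related certificates of contamination.

Fix $0<a<1/3$ and $0<\delta<\rho(a)/2$, and put $\eta=\delta/10$. Write $h_{u,g}(v)=g(\sqrt p\,u^Tv)$. Appendix A.4 constructs a finite set $\mathcal G$ of odd, nondecreasing, piecewise linear functions $g:\mathbb R\to[-L,L]$ with finitely many pieces. The set depends only on $\delta$ and $L$. Every profile with axis $u$ that is bounded by $L$ is within $\eta$ of some $h_{u,g}$ in $L^1(\sigma)$. We call the functions $h_{u,g}$ *candidates*.

Let
$$N=\lceil(2L/\eta)^2\rceil,\qquad \Phi=\Bigl\{\phi\in[-1,1]^N:\sum_i\phi_i=0\Bigr\}.$$
Given candidates $h_1,\dots,h_N$, let $(\psi_1(v),\dots,\psi_N(v))$ be the Euclidean projection of $(2/\eta)(h_1(v),\dots,h_N(v))$ onto $\Phi$. These *test functions* $\psi_i$ are odd and bounded by one.

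For $D\subset\mathbb S$ and finite signed measures $A,B$, let $\Delta_D(A,B)$ be the supremum of $|\int\psi\,d(A-B)|$ over test functions built from candidates with axes in $D$. The distance $\Delta=\Delta_{\mathbb S}$ is orthogonally invariant. The directions compatible with a measure $Q$, with margin $t$, are
$$
S_D(Q,t)=\{u\in D:\ \Delta_D(h_{u,g}\sigma,Q)\le2a\|h_{u,g}\|_1-t\ \text{ for some }g\in\mathcal G\}.
$$

PROPOSITION 2. *For every finite measure $Q$, every $D\subset\mathbb S$ and every $t>3\eta/4$, all points of the convex hull of $S_D(Q,t)$ have norm greater than $\rho(a)$.*

*The classifier.* Let $\hat\beta_0$ be any pilot estimator with values in $\mathbb S$. It need not be robust. Let $Q_n$ be the empirical distribution of the observed $V_i$, and let $S=S_{\mathbb S}(Q_n,3\eta)$.

- If $\hat\beta_0^Tu\ge\rho(a)-\delta$ for all $u\in S$, return $\hat\beta=\hat\beta_0$.
- Otherwise, return $\hat\beta=z/\|z\|$, where $z$ is the point of the closed convex hull of $S$ nearest to the origin.

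THEOREM 3. *Assume (A1), (A2) and $n\ge C\{p+\log(1/\gamma)\}$, where $C$ depends only on $\delta$ and $L$. With probability at least $1-\gamma$, the following hold.*

(i) *For every $\tilde{\mathbb Z}_n$ with at most $(ac-\delta)n$ replacements,*
$$
\hat\beta(\tilde{\mathbb Z}_n)^Tw\ge\rho(a)-\delta.\tag{3.4}
$$
*In particular, $\varepsilon(\hat\beta,w,\mathbb Z_n)\ge ac-\delta$.*

(ii) *If $ac\ge\delta$ and $\|\hat\beta_0(\mathbb Z_n)-w\|\le\delta$, then $\hat\beta(\mathbb Z_n)=\hat\beta_0(\mathbb Z_n)$, and the sample angular breakdown point is also at least $ac-\delta$.*

By (ii), the classifier inherits the limiting distribution of a consistent pilot, so it loses no asymptotic efficiency. The bound (3.4) also controls the bias before breakdown. At contamination level $ac$, and up to the slack $\delta$, the sine of the angular error is at most $\sqrt{2(1-a)}\sin(\pi a)$. For $p\ge3$, Theorem 1(ii) shows that $\sqrt{4/3}\sin(\pi a)$ is unavoidable. The two bounds differ by a factor below $1.23$ and meet at $a=1/3$.

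COROLLARY 1. (i) *For fixed $c_0$ and $L$, we have $\varepsilon^*_{n,p}(c_0)\to c_0/3$ whenever $n/p\to\infty$.*

(ii) *For each fixed $p$, there is one sequence of classifiers such that $\varepsilon(\hat\beta,w,\mathbb Z_n)\ge c/3-o_P(1)$ under every distribution satisfying (A1).*

## 4. Optimal angular breakdown point in polynomial time

A direct search over $\mathbb S$ takes time exponential in $p$. With a larger sample, the search can be confined to a subspace of bounded dimension. We combine Proposition 2 with two known devices: polynomial outlier filtering [Diakonikolas, Kane and Stewart (2018), Klivans et al. (2025)] and dimension reduction through Hermite expansions [Diakonikolas et al. (2021a, 2021b)].

The constants $k$ and $\xi$ below depend only on $\delta$ and $L$. Let $K=2L/\eta$, and let $\Lambda\ge1$ be a common Lipschitz constant for $\mathcal G$.

*Step* 1. Maximize $\sum_i\omega_i$ over $\omega\in[0,1]^n$, to additive accuracy $\eta n$, subject to
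$$
\frac1n\sum_i\omega_if(V_i)^2\le K\int f^2d\sigma\quad\text{for all polynomials }f\text{ of degree at most }k.\tag{4.1}
$$
This is a semidefinite program. Let $Q$ put mass $\omega_i/n$ at $V_i$.

*Step* 2. For $1\le j\le k$, compute $H_j=\int \mathrm{He}_j(\sqrt p\,v)\,dQ(v)$, where $\mathrm{He}_j$ is the Hermite tensor of order $j$. View $H_j$ as a $p\times p^{j-1}$ matrix. Let $\mathcal E$ be spanned by the left singular vectors of these matrices whose singular values exceed $\xi$.

*Step* 3. Choose a unit vector $e\perp\mathcal E$, or $e=0$ if $\mathcal E=\mathbb R^p$. Let $D$ be an $(\eta/\Lambda)$-net of the unit sphere of $\mathcal E+\mathbb Re$. Find the point $z$ of the convex hull of $S_D(Q,\eta)$ nearest to the origin, and return its normalized projection onto $\mathcal E$. If this is undefined, return a fixed unit vector.

THEOREM 4. *There is $C=C(\delta,L)$ such that this classifier can be computed in $(np)^C$ arithmetic operations. Under (A1) and (A2), if $n\ge p^C/\gamma$, then it satisfies conclusion (i) of Theorem 3 with probability at least $1-\gamma$.*

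## 5. Discussion

Bounding the loss raises the angular breakdown point from $1/n$ to at most $c/4$ in the label noise model. The remaining gain, up to $c/3$, requires a different kind of procedure. Ours protects against all compatible directions at once.

Some restriction on the design is necessary for a dimension-free answer. Let $w_0,\dots,w_p$ be the vertices of a regular simplex. Spread $YX$ evenly over the $p+1$ cones on which exactly one $w_i^Tx$ is negative. Each $w_i$ then separates the data after a fraction $1/(p+1)$ is replaced. Elliptical designs with known center and shape reduce to (A1) by whitening. We do not treat an unknown center or shape, or kernel classifiers.

The value $c/3$ is minimax over links, and a particular known link may allow more. For a logistic model with Gaussian design, one can replace the majority in Theorem 1 by the median of three conditional probabilities. The resulting upper bound is half the total variation distance between two models 120 degrees apart. We conjecture that this bound and (3.1) are sharp, but we have proved neither. Finally, the constants in Theorems 3 and 4 are not explicit, and a practical algorithm that passes $c/4$ remains to be found.

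## APPENDIX: PROOFS

We use the following standard facts.

- If changing one of $n$ independent inputs changes $T$ by at most one, then $P(T-ET\ge s)$ and $P(T-ET\le-s)$ are each at most $e^{-2s^2/n}$ [McDiarmid (1989)].
- Over a class of sets of VC dimension $d\ge1$, empirical and true probabilities differ by at most $C_0\sqrt{\{d+\log(1/\gamma)\}/n}$ with probability at least $1-\gamma$. Here $C_0$ is absolute. This follows from Vershynin (2018), Section 8.3, and the preceding inequality.
- Intersections of $r$ halfspaces in $\mathbb R^p$ have VC dimension $O(pr\log(2r))$ [Blumer et al. (1989)].

### A.1. Proof of Theorem 1

Take $a=1/3$ for (i). Choose unit vectors $w_1,w_2,w_3$ with mutual angles $2\pi a$. Their mean has squared norm $(1+2\cos2\pi a)/3=1-\frac43\sin^2(\pi a)$. Hence every sample satisfies (3.1) for at least one $w=w_i$.

Define $Q$ as in the label noise model, but with the majority of the three signs in place of $\operatorname{sign}(w^TX)$. For some $i$, the set $B$ of samples satisfying (3.1) with $w=w_i$ has $Q^n(B)\ge1/3$.

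Any two of the signs disagree with probability $2a$, so each is in the minority with probability $a$. Thus samples from $P_{w_i,c}$ and $Q$ can be coupled to differ in a $\mathrm{Binomial}(n,ac)$ number of places. Let $T$ be the Hamming distance from the clean sample to $B$. Then
$$
P(T\le acn+\sqrt n)\ge1/3-e^{-2}>e^{-2}\ge P(T\le ET-\sqrt n).
$$
It follows that $ET\le acn+2\sqrt n$. □

### A.2. Proof of Theorem 2

Under $P_{w,c}$, the label $Y$ is a fair sign independent of $U=YX$. The vector $U$ has density $1+c\operatorname{sign}(w^Tu)$ relative to the standard Gaussian measure.

(i) *Deleting observations.* Fix a unit vector $e\perp w$. Use polar angles in the plane of $w$ and $e$, with $w$ at $0$ and $e$ at $\pi/2$. Put $\kappa=C_1\sqrt{\{p+\log(1/\gamma)\}/n}$ for a large absolute constant $C_1$. We may assume $8\kappa<1$.

Delete each observation whose $U$ has angle in $(-\pi/4,0)$ with probability $2c/(1+c)$. Then delete each survivor with probability $8\kappa$. The retained pairs $(Y,U)$ are described by a subprobability measure $Q'$. Under it, $Y$ is still an independent fair sign, and $U$ has relative density
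$$
(1-8\kappa)(1-c+2cI_A),\qquad A=\{\text{angle in }[-\pi/2,-\pi/4]\cup[0,\pi/2]\}.
$$
The total mass is $(1-8\kappa)(1-c/4)$.

Given $\beta$, form $\beta'$ by rotating its planar component onto the ray through $e$. Then $\beta'\perp w$ and $\|\beta'\|=\|\beta\|$. We claim that, for all $b$ and $s$,
$$
Q'(Yb+\beta^TU>s)\le Q'(Yb+\beta'^TU>s)+c/4.\tag{A.1}
$$
Condition on $Y$, the planar radius of $U$ and its component orthogonal to the plane. The two events become arcs of the same half-length $l$, and the second is centered at $\pi/2$. The second arc meets $A$ in length at least $\min(l,\pi/2)$. The first meets $A$ in length at most $\min(l,\pi/2)+\pi/4$, by the following cases.

- If $l\ge\pi/2$, use the total length $3\pi/4$ of $A$.
- If $l<\pi/2$ and the arc meets at most one component of $A$, the length is at most $\min(2l,\pi/2)\le l+\pi/4$.
- If $l<\pi/2$ and it meets both, the length is at most $2l-\pi/4\le l+\pi/4$.

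Multiplying the difference $\pi/4$ by $2c/(2\pi)$ proves (A.1).

Let $Q_n'$ put mass $1/n$ on each retained observation, and let $m$ be the number deleted. With probability at least $1-\gamma$, the measures $Q'_n$ and $Q'$ differ by at most $\kappa$ on all events in (A.1), including the whole space. On this event,
$$c/4+5\kappa\le m/n\le c/4+9\kappa,\qquad m\ge2.$$
Neither the event nor the deletions depend on $\ell$, $\lambda$ or $J$.

Put
$$G(b,\beta)=\int\ell(yb+\beta^Tu)\,dQ_n'+\lambda J(\beta),\qquad G_0=\inf\{G(b,\beta):\beta^Tw=0\}.$$
If $C_l<\infty$, integrate the empirical version of (A.1) against $-d\ell(s)$. This gives $G(b,\beta')\le G(b,\beta)+C_l(c/4+2\kappa)$. Therefore
$$
G(b,\beta)+C_l\,m/n>G_0\quad\text{for all }(b,\beta).\tag{A.2}
$$
The same inequality is trivial when $C_l=\infty$.

*Inserting outliers.* Insert $m$ points with $yx=-Mw$, using each label at least once. Write $F_M$ for their contribution to (3.2). If $\beta^Tw<0$, then $F_M(b,\beta)\to0$ as $M\to\infty$. By continuity of $G$,
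$$
\limsup_{M\to\infty}\ \inf(G+F_M)\le G_0.\tag{A.3}
$$

Suppose that, along a sequence $M\to\infty$, there are minimizers $(b_M,\beta_M)$ with $\beta_M^Tw>0$. The penalty keeps $\beta_M$ bounded. Pass to a subsequence with $\beta_M\to\beta_*$ and $b_M\to b_*\in[-\infty,\infty]$. Some outlier has $yb_M\le0$, so $F_M(b_M,\beta_M)\ge\ell(0)/n$. There are three cases.

- If $b_*$ is infinite, the limit of each retained loss does not depend on the bounded slope. Hence $\lim G(b_M,\beta_M)=\lim G(b_M,\beta_*')\ge G_0$.
- If $b_*$ is finite and $\beta_*^Tw=0$, then again $\lim G(b_M,\beta_M)\ge G_0$.
- Otherwise the objective tends to $G(b_*,\beta_*)+C_lm/n$, which exceeds $G_0$ by (A.2).

Each case contradicts (A.3). Thus, for large $M$, no minimizer has $\beta^Tw>0$.

(ii) The function $f_b(s)=\frac12-\frac12\{\ell(s+b)+\ell(s-b)\}$ is odd and increasing. The population loss is
$$
\tfrac12-c\,E\{f_b(\beta^TX)\operatorname{sign}(w^TX)\}.
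$$
Conditioning on $\beta^TX$ shows that this is at least $1/2$ whenever $\beta^Tw\le0$. At $(b,\beta)=(0,\lambda^{-1/4}w)$, the penalized population loss tends to $(1-c)/2$.

The loss is a mixture of halfspace indicators, so sampling changes the objective uniformly by $o_P(1)$. Replacing $m$ observations changes it uniformly by at most $m/n$. Fix $t>0$. With probability tending to one, for every sample with $m/n\le c/4-t$, the global infimum is therefore strictly below the infimum over $\beta^Tw\le0$.

The global infimum is attained. Indeed, the penalty bounds the slope, and a sequence with $|b|\to\infty$ does no better in the limit than one with $\beta=0$. So there is no breakdown, and (i) completes the proof. □

### A.3. Proof of Proposition 1

A *cap* centered at $u$ is a set $\{v\in\mathbb S:u^Tv>s\}$ with $s\ge0$. It may be empty.

LEMMA 1. *Let $C,C'$ be caps whose centers make an angle $\theta$. Put $x=2\sigma(C)$, $x'=2\sigma(C')$ and $\bar x=(x+x')/2$. Then*
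$$
\sigma(C\triangle C')\ge\frac\theta\pi\bar x.\tag{A.4}
$$
*If $\theta\le2\pi/3$, then also*
$$
\sigma(C\triangle C')\ge\frac\theta{2\pi}(3\bar x-xx').\tag{A.5}
$$

PROOF. Let $u,u'$ be the centers and $H,H'$ the corresponding hemispheres. Since $x,x'\le1$, we have $xx'\le\bar x$. Also, $\sigma(C\triangle C')=\bar x-2\sigma(C\cap C')$.

First let $\theta\ge\pi/2$. Write a uniform point as $v=u\cos\alpha+\zeta\sin\alpha$, where the unit vector $\zeta\perp u$ is independent of $\alpha$. Then
$$u'^Tv=\cos\theta\cos\alpha+(u'^T\zeta)\sin\alpha.$$
For fixed $\zeta$, this is either nonpositive or nondecreasing on $0\le\alpha\le\pi/2$. Hence the conditional probability of $C'$ given $\alpha$ is nondecreasing on that interval, and $\sigma(C\cap C')\le x\,\sigma(H\cap C')$. Applying the same argument to $C'$ and $H$ gives
$$
\sigma(C\cap C')\le xx'\sigma(H\cap H')=\tfrac12xx'(1-\theta/\pi).\tag{A.6}
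$$
Thus $\sigma(C\triangle C')\ge(\bar x-xx')+(\theta/\pi)xx'$. Multiplying the first term by $\theta/\pi\le1$ gives (A.4). Multiplying it by $3\theta/(2\pi)$, when this is at most one, gives (A.5).

Now let $\theta\le\pi/2$. Fix a plane containing both centers, and condition on the component of $v$ orthogonal to it. The caps cut the resulting circle in arcs of half-lengths $l,l'\le\pi/2$. These half-lengths do not change as the centers move within the plane.

The arcs overlap in length at most $(l+l'-\theta)_+$, with equality at $\theta=\pi/2$. The function $\theta\mapsto E(l+l'-\theta)_+/(2\pi)$ is convex. It equals $\bar x/2$ at zero, and it is at most $xx'/4$ at $\pi/2$ by (A.6). Therefore
$$
\sigma(C\cap C')\le\Bigl(1-\frac{2\theta}\pi\Bigr)\frac{\bar x}2+\frac{2\theta}\pi\,\frac{xx'}4 .
$$
This gives $\sigma(C\triangle C')\ge(\theta/\pi)(2\bar x-xx')$, which implies both claims. □

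We now prove the proposition. For real numbers $y_i$ and $F(s)=\sum_i\nu_iI(y_i>s)$, evaluation at a weighted median gives
$$
\min_s\sum_i\nu_i|y_i-s|=\int_{-\infty}^\infty\min\{F(s),1-F(s)\}\,ds.\tag{A.7}
$$
For $s>0$, the set $\{h_i>s\}$ is a cap centered at $u_i$, up to a null set, and
$$\int_0^\infty2\sigma(h_i>s)\,ds=\|h_i\|_1.$$
By oddness, negative and positive levels contribute equally when (A.7) is integrated over $\mathbb S$. It therefore suffices to find one $\nu$ such that, for arbitrary caps $C_i$ centered at $u_i$,
$$
\int\min(f,1-f)\,d\sigma\ge aM,\tag{A.8}
$$
where $f=\sum_i\nu_iI_{C_i}$, $x_i=2\sigma(C_i)$ and $M=\sum_i\nu_ix_i\in[0,1]$.

*Case* 1: *two axes make an angle of at least $2\pi a$.* Give each of them weight $1/2$. The left side of (A.8) is then half the measure of the symmetric difference of their caps, and (A.4) applies.

*Case* 2: *all angles $\theta_{ij}$ are less than $2\pi a$.* Let $z=\sum_i\nu_iu_i$ be the point of the convex hull nearest to the origin, and put $r=\|z\|\le\rho(a)$. Then $u_i^Tz=r^2$ whenever $\nu_i>0$. For such $i$, it follows that
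$$
\sum_j\nu_j(1-u_i^Tu_j)=1-r^2.
$$
Taking the inner product with $z$ also shows that $\|\sum_j\nu_jx_ju_j\|\ge rM$.

The function $(1-\cos\theta)/\theta$ increases on $(0,2\pi/3]$, because $\tan(\theta/2)<\theta$ there. Hence
$$\theta_{ij}/\pi\ge a(1-u_i^Tu_j)/\sin^2(\pi a).$$
Combining these facts with (A.5), we obtain
$$
\begin{aligned}
2\int f(1-f)\,d\sigma&=\sum_{i,j}\nu_i\nu_j\,\sigma(C_i\triangle C_j)\\
&\ge\frac a{2\sin^2(\pi a)}\sum_{i,j}\nu_i\nu_j(1-u_i^Tu_j)\bigl\{\tfrac32(x_i+x_j)-x_ix_j\bigr\}\\
&=\frac a{2\sin^2(\pi a)}\Bigl\{3(1-r^2)M-M^2+\Bigl\|\sum_j\nu_jx_ju_j\Bigr\|^2\Bigr\}\\
&\ge\frac{a(1-r^2)}{2\sin^2(\pi a)}M(3-M)\\
&\ge a(1-a)M(3-M).
\end{aligned}
$$
Consequently,
$$
\begin{aligned}
\int(2f-1)^2d\sigma&\le1-2a(1-a)M(3-M)\\
&=(1-2aM)^2-2a(1-3a)M(1-M)\\
&\le(1-2aM)^2.
\end{aligned}
$$
By the Cauchy–Schwarz inequality, $\int|2f-1|\,d\sigma\le1-2aM$. Since $\min(f,1-f)=(1-|2f-1|)/2$, this is (A.8). □

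### A.4. Construction of $\mathcal G$ and proof of Proposition 2

Under $\sigma$, the laws of $\sqrt p\,u^Tv$ are atomless for $p\ge2$ and converge to $N(0,1)$. They are therefore tight, and their distribution functions are equicontinuous. Choose $0=s_0<\dots<s_l$, independently of $p$, so that $|\sqrt p\,u^Tv|$ falls in each resulting interval with probability at most $\eta/(2L)$. This includes the interval $(s_l,\infty)$.

Regard a profile bounded by $L$ as a function of $\sqrt p\,u^Tv$, extended constantly beyond $\pm\sqrt p$. Interpolate it linearly at the points $\pm s_j$, and keep the interpolant constant beyond $\pm s_l$. The increments on the positive half-line sum to at most $L$, so the $L^1$ error is at most $\eta/2$. Rounding the values at the knots toward zero, to multiples of $\eta/2$, costs at most another $\eta/2$. Let $\mathcal G$ be the finite set of all possible results.

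Suppose that Proposition 2 fails. Apply Proposition 1 to finitely many candidates that witness membership in $S_D(Q,t)$, and draw $N$ of them independently from the resulting $\nu$.

At each $v$ and each level $s\in[-L,L]$, the empirical version of $F(s)$ in (A.7) has expected error at most $1/(2\sqrt N)$. The expected error in (A.7) is thus at most $L/\sqrt N\le\eta/2$. Hence some draw $h_1,\dots,h_N$ satisfies
$$
\int\min_s\sum_{i=1}^N|h_i-s|\,d\sigma-2a\sum_{i=1}^N\|h_i\|_1\ge-N\eta/2 .
$$

By linear programming duality, $\min_s\sum_i|y_i-s|=\max_{\phi\in\Phi}\phi^Ty$. The projection of $2y/\eta$ onto $\Phi$ maximizes $\phi^Ty-\eta\|\phi\|^2/4$, so it attains the former maximum to within $N\eta/4$. The test functions of the draw also satisfy $\sum_i\psi_i=0$. Therefore
$$
\frac1N\sum_{i=1}^N\Bigl\{\int\psi_ih_i\,d\sigma-\int\psi_i\,dQ-2a\|h_i\|_1\Bigr\}\ge-\frac{3\eta}4 .
$$
By compatibility, every summand is at most $-t<-3\eta/4$. This is a contradiction. □

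### A.5. Proofs of Theorem 3 and Corollary 1

From now on, $P$ is the law of $V$ and $P_n$ is its clean empirical distribution. Every test function has the form
$$
\Psi(\sqrt p\,u_1^Tv,\dots,\sqrt p\,u_N^Tv),\tag{A.9}
$$
where $\Psi$ belongs to a finite list depending only on $\delta$ and $L$. Each $\Psi$ is Lipschitz and is unchanged when its arguments are clipped to $[-s_l,s_l]$.

Thus $\Psi$ is uniformly within $\eta/4$ of a function bounded by one that is constant on each box of a fixed finite partition of $\mathbb R^N$. The preimage of a box is an intersection of at most $2N$ halfspaces. For the stated sample size, the VC bound now gives
$$
\Delta(P_n,P)\le\eta\tag{A.10}
$$
with probability at least $1-\gamma$. We work on this event.

(i) Take $h$ from (3.3), and choose $g$ with $\|h-h_{w,g}\|_1\le\eta$. Since test functions are odd, $\Delta(h\sigma,P)=0$. Replacing at most $(ac-\delta)n$ observations gives $\Delta(P_n,Q_n)\le2ac-20\eta$. Hence
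$$
\Delta(h_{w,g}\sigma,Q_n)\le2ac-18\eta\le2a\|h_{w,g}\|_1-17\eta,
$$
and so $w\in S$. If the pilot is returned, (3.4) holds by definition. Otherwise $z^Tw\ge\|z\|^2$, and $\|z\|\ge\rho(a)$ by Proposition 2. This again gives (3.4).

(ii) Now $Q_n=P_n$, and $w\in S$ as above. The orthogonal map $O=2ww^T-I_p$ preserves $P$, so $\Delta(OP_n,P_n)\le2\eta$. For any $u\in S$, the three vectors $u$, $Ou$ and $w$ therefore belong to $S_{\mathbb S}(P_n,\eta)$.

Their convex hull contains the segment from $(u^Tw)w$ to $w$. Proposition 2 forces $u^Tw>\rho(a)$. Hence $\hat\beta_0^Tu\ge\rho(a)-\delta$, and the pilot is returned. Finally, (3.4) gives
$$\hat\beta(\tilde{\mathbb Z}_n)^T\hat\beta(\mathbb Z_n)\ge\rho(a)-2\delta>0.$$
This proves Theorem 3.

Part (i) of the corollary follows from Theorems 1 and 3, by taking $a$ close to $1/3$ and then $\delta$ and $\gamma$ small.

For part (ii), use a constant pilot, so that the classifier depends only on the $V_i$. Let $a_n\uparrow1/3$, $\delta_n\downarrow0$ and $L_n\uparrow\infty$, with $\delta_n<\rho(a_n)/2$. Let them move slowly enough that Theorem 3 applies with $\gamma=1/n$ for large $n$. Put
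$$\tau_n=\int\{q(w^Tv)-L_n+1\}_+\,d\sigma(v)\to0.$$
The density $\min(q,L_n-1)+\tau_n$ is nondecreasing, is bounded by $L_n$, and is within total variation distance $\tau_n$ of $q$. Its value of $c$ converges to that of $q$. Samples from the two densities can be coupled to differ in $o_P(n)$ places, which changes the breakdown point by $o_P(1)$. Theorem 3 gives the claim. □

### A.6. Proof of Theorem 4

*Choice of $k$.* We claim that there is $k=k(\delta,L)$ with the following property. Suppose that subprobability measures $A,B$ on $\mathbb R^N$ satisfy
$$
\int(y^Ts)^{2j}d(A+B)(s)\le2K(2j-1)!!,\qquad\Bigl|\int(y^Ts)^jd(A-B)(s)\Bigr|\le\frac1k\tag{A.11}
$$
for all $0\le j\le k$ and all $y$ with $\sum_i|y_i|\le1$. Then $|\int\Psi\,d(A-B)|\le\eta$ for every $\Psi$ in (A.9).

If not, take a counterexample for each $k$. The moment bounds give tightness and uniform integrability of every fixed polynomial along the sequence. A subsequence, with the same $\Psi$ throughout, therefore converges weakly to two measures with equal moments. Their one-dimensional projections are sub-Gaussian, so the two measures coincide. This contradicts the boundedness and continuity of $\Psi$.

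*Step* 1 *retains the clean observations.* Let $b(v)\in\mathbb R^d$ list an orthonormal basis, in $L^2(\sigma)$, of the polynomials of degree at most $k$. Then $d\le(p+1)^k$. Rotation invariance gives $\|b(v)\|^2=d$, so
$$
E\Bigl\|\int bb^Td(P_n-P)\Bigr\|_F^2\le d^2/n.
$$
By (A2), $\int bb^TdP\preceq LI_d$. For the stated sample size, Markov's inequality shows that, with probability at least $1-\gamma$, both (A.10) and $\int bb^TdP_n\preceq2LI_d$ hold. Fix such a sample and any contamination with at most $(ac-\delta)n$ replacements.

Let $\mathcal I$ index the unaltered observations. Since $(1-\eta)K+2L=K$, the weights
$$\omega_i'=(1-\eta)\omega_i+(1-\omega_i)I(i\in\mathcal I)$$
are feasible in (4.1). Near-optimality of $\omega$ then gives $\sum_{i\in\mathcal I}(1-\omega_i)\le2\eta n$. Hence
$$
\Delta(P,Q)\le2(ac-\delta)+3\eta=2ac-17\eta.\tag{A.12}
$$

*The dimension of $\mathcal E$ is bounded.* Let $f$ be a polynomial of degree at most $k$. Equivalence of norms on univariate polynomials gives
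$$f(\sqrt p\,v)^2\le C_k\int_{\sqrt p}^{\sqrt p+1}f(rv)^2dr.$$
By Stirling's formula, the $\chi_p$ density is bounded below on this interval, uniformly in $p$. Therefore $\int f(\sqrt p\,v)^2d\sigma\le C_k'Ef(W)^2$ for $W\sim N(0,I_p)$.

If $H_j\ne0$, apply this to $f=\langle H_j,\mathrm{He}_j\rangle/\|H_j\|_F$, whose Gaussian second moment is $j!$. The Cauchy–Schwarz inequality and (4.1) give $\|H_j\|_F^2\le KC_k'j!$. Thus
$$\dim\mathcal E\le KC_k'\xi^{-2}\sum_{j\le k}j!.$$

*The measure $Q$ is nearly invariant.* Let $O$ be an orthogonal map that fixes $\mathcal E$ pointwise. For a unit vector $u$, the vector $u-Ou$ is orthogonal to $\mathcal E$ and has norm at most two. Telescoping and the symmetry of $H_j$ give
$$
|\langle H_j,u^{\otimes j}-(Ou)^{\otimes j}\rangle|\le2j\xi .
$$
Here $\langle H_j,u^{\otimes j}\rangle$ is the $Q$-integral of the $j$th Hermite polynomial of $\sqrt p\,u^Tv$. We can therefore choose $\xi$, depending only on $k$, so that the first $k$ moments of $\sqrt p\,u^Tv$ under $Q$ and $OQ$ agree to within $1/k$ for all $\|u\|\le1$.

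Also, $\int(\sqrt p\,u^Tv)^{2j}d\sigma\le(2j-1)!!$. Together with (4.1), this verifies (A.11) for the laws of the argument of (A.9) under $Q$ and $OQ$. We conclude that
$$
\Delta(OQ,Q)\le\eta.\tag{A.13}
$$

*Step* 3 *succeeds.* Let $\Pi$ be the projection onto $\mathcal E$, and put $w_\pm=\Pi w\pm\|w-\Pi w\|e$. There are orthogonal maps $O_\pm$ that fix $\mathcal E$ pointwise and send $w$ to $w_\pm$. By (A.12) and (A.13),
$$\Delta(O_\pm P,Q)\le2ac-16\eta.$$

Choose $u_\pm\in D$ within $\eta/\Lambda$ of $w_\pm$, and take $g$ as in A.5. Since $\int(\sqrt p\,y^Tv)^2d\sigma=\|y\|^2$, the candidate $h_{u_\pm,g}$ is within $2\eta$ in $L^1$ of the profile of $O_\pm P$. It follows that
$$
\Delta_D(h_{u_\pm,g}\sigma,Q)\le2ac-14\eta\le2a\|h_{u_\pm,g}\|_1-12\eta .
$$
Thus $u_\pm\in S_D(Q,\eta)$, and Proposition 2 gives $z^Tw_\pm\ge\{\rho(a)-\eta\}\|z\|$. Averaging over the two signs yields
$$(\Pi z)^Tw\ge\{\rho(a)-\eta\}\|z\|>0.$$
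Since $\|\Pi z\|\le\|z\|$, the output satisfies (3.4).

*Running time.* Step 1 has $n$ variables and one $d\times d$ matrix constraint. Its feasible set lies between the cubes $[0,\min(1,K/d)]^n$ and $[0,1]^n$, so the required accuracy is reached in polynomial time. Step 2 is linear algebra of polynomial size.

In Step 3, the net can be chosen so that the numbers of candidates and test functions are bounded in terms of $\delta$ and $L$. The integrals against $\sigma$ involve bounded Lipschitz functions of the projection of $\sqrt p\,v$ onto a space of bounded dimension. The law of this projection is explicit, so quadrature computes them to accuracy $\eta/10$. This accuracy suffices, because Proposition 2 holds for every margin above $3\eta/4$, while $u_\pm$ pass with margin $12\eta$. □
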